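\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Acquisition Games with Late News}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an acquisition game, agents control costly Poisson search clocks in order to be the first at a lock before a deadline, without seeing each other's progress. We ask what they gain if the acquisition is announced, but late. For $N$ identical agents and one lock, and for announcement schemes that report earlier acquisitions no later, we give a necessary and sufficient condition for the news to leave the equilibrium utilities at their no-news level. For an arbitrary random delay we find all the Nash equilibria of this game. A constant delay longer than the no-news stopping time makes the agents search in periodic bursts, which use up the entire value of the news. Holding the same news back further and releasing it in batches makes every agent strictly better off at every equilibrium, provided an informative batch appears before the deadline. Under random delays we also compute the equilibrium utilities of two unequal agents (barring a tie) and of identical agents with several locks. An example shows that with three unequal agents an arbitrarily long delay can leave the news valuable.
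\end{abstract}

\section{Introduction}
We study the acquisition games of Kavitha, Maheshwari and Altman \cite{KMA}. Agents choose the rates of their Poisson clocks, pay in proportion to these rates, and the first to contact a lock wins it. An agent learns that it has lost only when it reaches the lock itself. It therefore grows pessimistic, and in the equilibria of \cite{KMA} it searches at full rate up to a time threshold and then stops for good. Singh and Kavitha \cite{SK} extended this result from two agents and two locks to any number of agents and locks, under the same information structure.

In many races the losers are eventually told. This looks useful to them in two ways. An agent that hears the news stops wasting effort, and an agent that hears nothing learns that the lock was still free a while ago and can resume its search. Our question is \emph{whether the agents keep any of this benefit at equilibrium}.

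The reduction to thresholds in \cite{SK} rests on the fact that moving effort earlier never hurts. With news this fails, because waiting can save cost. Our approach is to describe all best responses by one scalar differential equation, and then to compare the agents two at a time. We show that identical agents must use identical rates for as long as they have anything to gain, and that afterwards an agent that falls behind never searches again. Neither symmetry of the equilibrium nor a threshold form is assumed.

For $N$ identical agents and one lock we obtain the following results. Under any random delay, we list all the Nash equilibria in terms of one renewal equation, and they all give the same utility (Theorem~\ref{T_NE}). For the wider class of announcement schemes defined in Section~\ref{S_model}, an explicit test decides whether the news is worthless at every equilibrium or valuable at every equilibrium, and there is no third case (Theorem~\ref{T_value}). A constant delay beyond the no-news threshold is worthless, whereas the same news released still later in batches is valuable as soon as one informative batch precedes the deadline (Corollary~\ref{C_delay}). Theorems~\ref{T_two} and \ref{T_locks} give the utilities under random delays for two unequal agents, barring a tie, and for identical agents with several locks. Theorem~\ref{T_three} shows that late news need not be worthless for three unequal agents.

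The closest work on delays that we know is by Gordon, Marlats and M\'enager \cite{GMM}. They found that partners in a common project, who observe each other's success with a lag, alternate between maximal effort and rest. The idea that a lag produces on-off effort is thus theirs. Their agents share a public good and free-ride, while ours compete for a prize. Halac, Kartik and Liu \cite{HKL} compare contests in which successes are disclosed with contests in which they are hidden. Delayed disclosure as a way to keep an agent working appears in Ely \cite{Ely}, and feedback that converts the rents of contestants into effort in Ely et al.\ \cite{EGKR}. Part (ii) of Corollary~\ref{C_delay} applies these two ideas. Mazorra, Schlegel and Mamageishvili \cite{MSM} prove full rent dissipation at the symmetric equilibrium of a different timing game, in which no news arrives during play.

The mining example of \cite{KMA} illustrates the question. A key found by one miner becomes known to the others only after it has propagated through the network. Within the present model, identical miners gain nothing from a shorter propagation delay until it drops below their stopping threshold.

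\section{Problem Description}\label{S_model}
There are $N\ge2$ agents, a deadline $T<\infty$ and a cost factor $\nu\in(0,1)$. Until Section~\ref{S_locks} there is one lock, and its first contact before $T$ earns reward one.

{\bf Information structure:} Every agent observes its own contact and whether it was successful. In addition, it may receive the message that the lock is taken. The timing is described by a \emph{news clock} $S_i$. This is a nondecreasing, right-continuous random process with $0\le S_i(t)\le t$, independent of the search clocks. Agent $i$ has received the message by time $t$ if and only if the lock was acquired by time $S_i(t)$. The agents know the laws of the news clocks but not their realizations. The main examples are:
\begin{itemize}
\item no news, $S\equiv0$, which is the model of \cite{KMA,SK};
\item a delay, $S(t)=(t-D)^+$, with $D\in[0,\infty]$ constant or random;
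\item batches with period $p$ and constant delay $D$, $S(t)=(p\lfloor t/p\rfloor-D)^+$.
\end{itemize}
We call a news clock \emph{steady} if $t-S(t)$ is almost surely (a.s.) nondecreasing. Every delay is steady.

{\bf Actions and strategy:} After a contact or a message the agent has nothing left to win, and it stops. Its strategy is therefore one open loop policy, a measurable function $a_i:[0,T]\to[0,\beta_i]$, which it follows until the first of these two events. Policies that agree almost everywhere (a.e.) are identified. The agent is \emph{silent} where $a_i=0$ and at \emph{full rate} where $a_i=\beta_i$. As in \cite{KMA}, $\Gamma(\psi)$ denotes full rate until $\psi$ and silence afterwards. The agents are \emph{identical} if they have the same bound $\beta$ and their news clocks have the same law.

{\bf Rewards/Costs:} Put
\[
x_i(t)=\int_0^ta_i(s)\,ds,\qquad q_i=e^{-x_i},\qquad h_i=\prod_{j\ne i}q_j,\qquad K_if(t)=E[f(S_i(t))].
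\]
No message precedes the first contact, so agent $i$ wins at time $t$ with density $a_iq_ih_i$. It is still following its policy at time $t$ exactly when its own clock has not rung by $t$ and no rival's clock rang by $S_i(t)$. This has probability $q_i(t)K_ih_i(t)$, and the agent then pays at rate $\nu a_i(t)$. Its utility is thus
\begin{equation}\label{E_J}
J_i=\int_0^Tg_i\,a_i\,q_i\,dt,\qquad\text{where}\quad g_i:=h_i-\nu K_ih_i .
\end{equation}
We call $g_i$ the \emph{gain} of agent $i$.

{\bf Game Formulation:} We seek all Nash equilibria (NE) of the game with utilities \eqref{E_J}. At least one exists. Indeed, the admissible functions $q_i$ are the Lipschitz functions with $q_i(0)=1$ and $-\beta_iq_i\le q_i'\le0$, and they form a compact convex subset of $C[0,T]$. The utility $J_i=-\int g_iq_i'$ is affine in $q_i$. It is jointly continuous, because uniform convergence of the $q_j$ gives uniform convergence of $g_i$ and weak $L^2$ convergence of $q_i'$. The best response map therefore has a closed graph and nonempty convex values, and such a map on a compact convex subset of a locally convex space has a fixed point \cite{Gli}.

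\section{One lock problem}
Let $b_i=\sum_{j\ne i}\beta_j$. When all its rivals use full rate from time $0$ on, the gain of agent $i$ is
\begin{equation}\label{E_G}
G_i(t)=e^{-b_it}\Big(1-\nu E\big[e^{b_i(t-S_i(t))}\big]\Big).
\end{equation}
For any policies, $h_i$ is nonincreasing and $e^{b_it}h_i(t)$ is nondecreasing. This gives three facts.
\begin{itemize}
\item[(F1)] The gain is right-continuous, and it is the sum of the continuous function $h_i$ and the nondecreasing function $-\nu K_ih_i$. So it has no downward jumps, and it is nondecreasing while all rivals are silent. Also $g_i\le 1-\nu=g_i(0)$.
\item[(F2)] We have $g_i(t)\ge e^{b_it}h_i(t)G_i(t)$. Hence $g_i\ge G_i$ wherever $G_i\ge0$.
\item[(F3)] If $S_i$ is steady, then $g_i$ is continuous, and $e^{b_it}K_ih_i(t)$ is nondecreasing because
\[
e^{b_it}h_i(S_i(t))=e^{b_i(t-S_i(t))}\cdot e^{b_iS_i(t)}h_i(S_i(t)).
\]
Hence $e^{b_it}g_i(t)$ is nonincreasing on any interval where all rivals use full rate.
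\end{itemize}

\subsection{Best response against arbitrary policies}
\begin{thm}\label{T_BR}{\bf[Best response]}
Fix the policies of the rivals of agent $i$. Let $V_i$ be the Lipschitz solution of
\begin{equation}\label{E_V}
V_i'=-\beta_i(g_i-V_i)^+\ \text{ a.e.},\qquad V_i(T)=0,
\end{equation}
and put $w_i=g_i-V_i$. Then $V_i(t)$ is the maximum over policies $a$ of $\int_t^Tg_i(s)a(s)e^{-\int_t^sa}\,ds$. A policy $a_i$ is a best response if and only if, a.e.,
\begin{equation}\label{E_switch}
a_i=\beta_i\ \text{ where }w_i>0,\qquad a_i=0\ \text{ where }w_i<0 .
\end{equation}
\end{thm}
{\bf Proof:} The right side of \eqref{E_V} is Lipschitz in $V_i$, so there is exactly one solution. Let $q(s)=e^{-\int_t^sa}$. Integrating $(qV_i)'$ over $[t,T]$ gives
\[
\int_t^Tg_i\,a\,q\,ds=V_i(t)-\int_t^Tq\,\big(\beta_iw_i^+-aw_i\big)\,ds .
\]
The last integrand is nonnegative, and it vanishes exactly where \eqref{E_switch} holds. \eop

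We use the following consequences freely. The value $V_i$ is nonnegative and nonincreasing, so a best response is silent where $g_i<0$. We have $V_i(t)=0$ if and only if $g_i\le0$ on $[t,T)$. By (F1), $V_i(0)\le(1-\nu)(1-e^{-\beta_iT})$, so $w_i(0)>0$. Finally, under a best response,
\begin{equation}\label{E_split}
J_i=\int_0^tg_ia_iq_i\,ds+q_i(t)V_i(t)\qquad\text{for every }t .
\end{equation}

\subsection{Nash Equilibrium with identical agents}
Here we drop the index from $b=(N-1)\beta$, $S$, $K$ and $G$. The operator $K$ acts on bounded Borel functions on $[0,T)$. It is positive, has norm one and preserves monotonicity, and $Kf(t)$ depends only on the values of $f$ on $[0,t]$. Hence the renewal equation $h-\nu Kh=g$ has the unique bounded solution
\[
h=Rg:=\sum_{k\ge0}\nu^kK^kg .
\]
Define
\[
g^\circ(t)=(e^{-bt}-\nu)^+,\qquad\theta_0=\min\Big\{\frac{\ln(1/\nu)}{b},\,T\Big\},\qquad v_0=\int_0^T\beta e^{-\beta t}g^\circ(t)\,dt .
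\]
Without news, all agents playing $\Gamma(\theta_0)$ is an NE, as conjectured in \cite{KMA} and shown in \cite{SK}, and each of them gets $v_0$. Our test for the value of news is the condition
\begin{equation}\tag{C}\label{E_C}
t\mapsto e^{bt}\,Rg^\circ(t)\ \text{ is nondecreasing on }[0,T).
\end{equation}
To hold the gain of an agent at $g^\circ$, its rivals must arrange that $h_i=Rg^\circ$. Condition \eqref{E_C} says that they are fast enough to do so.

An \emph{exit profile} is given by one policy $a$ and exit times $\psi_1,\dots,\psi_N\in[0,T]$ with $\max_i\psi_i=T$. Agent $i$ follows $a$ until $\psi_i$ and is silent afterwards. We write $n(t)=\#\{i:\psi_i>t\}$.

\begin{thm}\label{T_NE}{\bf[All Nash equilibria]}
Let the agents be identical. Assume either that the news clock is steady, and put $g^*=G^+$, or that \eqref{E_C} holds, and put $g^*=g^\circ$. Then $Rg^*(t)=\exp(-\int_0^t\lambda)$ for a function $\lambda$ with values in $[0,b]$. The NE are exactly the exit profiles with
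\begin{equation}\label{E_exit}
(n(t)-1)\,a(t)=\lambda(t)\quad\text{a.e.}
\end{equation}
At every NE, each agent uses full rate while $g^*>0$ and has utility $\int_0^T\beta e^{-\beta t}g^*(t)\,dt$.
\end{thm}

\begin{thm}\label{T_value}{\bf[Value of news]}
Let the agents be identical, with an arbitrary news clock. If \eqref{E_C} holds, every agent gets exactly $v_0$ at every NE. If \eqref{E_C} fails, every agent gets strictly more than $v_0$ at every NE. A steady clock satisfies \eqref{E_C} if and only if $S(t)=0$ a.s.\ for all $t<\theta_0$. For a delay $D$ this means $P(D<\theta_0)=0$.
\end{thm}
{\bf Proof:} Both theorems are proved in Appendix A. \eop

\begin{cor}\label{C_delay}{\bf[Constant delay and batches]}
Let the agents be identical, let $\theta_0<T$, and let $D\in[\theta_0,\infty)$ be a constant. Put $B=[0,T)\cap\bigcup_{k\ge0}[kD,kD+\theta_0)$.
\begin{enumerate}
\item[(i)] Under the delay $D$ the NE are exactly the following profiles. Up to time $\sup B$, all agents use full rate on $B$ and are silent off $B$. After $\sup B$, at most one agent searches, at arbitrary rates. Every agent gets $v_0$.
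\item[(ii)] The delay $D=\theta_0$ maximizes the expected total search effort over all news clocks and all their NE.
\item[(iii)] Under batches with the same $D$ and a period $p$ that has a multiple in $(D,T)$, every agent gets strictly more than $v_0$ at every NE.
\end{enumerate}
\end{cor}
{\bf Proof:} Let $h=Rg^\circ$, so that $h=g^\circ+\nu Kh$.

(i) We have $h(t)=\max\{e^{-bt},\nu\}$ for $t\le D$ and $h(t)=\nu h(t-D)$ for $t\ge D$. So \eqref{E_C} holds, with $\lambda=b$ on $B$ and $\lambda=0$ elsewhere. On $B$, \eqref{E_exit} means $n=N$ and $a=\beta$. As $n$ is nonincreasing, $n=N$ before $\sup B$, and so $a=0$ between the bursts. After $\sup B$, \eqref{E_exit} allows $a>0$ exactly when $n=1$.

(ii) By \eqref{E_J}, $\nu$ times the expected total effort equals the probability that the lock is acquired, minus $\sum_iJ_i$. By Theorem~\ref{T_value} this is at most $1-e^{-N\beta T}-Nv_0$. For $D=\theta_0$ we have $B=[0,T)$, and the bound is attained.

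(iii) Let $t_1$ be the first multiple of $p$ above $D$. Then $h(t)=\max\{e^{-bt},\nu\}$ for $t<t_1$, while $h(t_1)=\nu h(t_1-D)<\nu$. This downward jump violates \eqref{E_C}. \eop

{\bf Remarks:} a) The batches in (iii) never deliver a message earlier than the delay in (i), yet all agents prefer them. Under a delay, confidence that the lock is free returns gradually, and the rivals can cancel it as fast as it returns. A batch restores confidence at once, and bounded rates cannot keep up.

b) Worthless news still changes the outcome. After $k$ complete bursts the lock is free with probability $\nu^{kN/(N-1)}$, against $\nu^{N/(N-1)}$ at the symmetric NE without news. The extra reward is spent entirely on extra search.

c) Equilibria need not be bang-bang. For an exponential delay of rate $\mu$ we have $(Kh)'=\mu(h-Kh)$. Once $g^*$ has vanished, $h=\nu Kh$, so $\lambda=\mu(1-\nu)$ and each remaining agent searches at rate $\mu(1-\nu)/(n(t)-1)$.

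d) Taking $D\ge T$ in (i) recovers the game without news. One agent may then continue after $\theta_0$, since it is indifferent. The uniqueness statements of \cite{KMA,SK} should be read up to this tie.

\subsection{Nash Equilibrium with two unequal agents}
Now let $N=2$, with possibly different bounds and different steady clocks. Put $\theta_i=\sup\{t\le T:G_i(t)>0\}$, and label the agents so that $\theta:=\theta_2\le\theta_1$. Let $W$ be the value at time $\theta$ that Theorem~\ref{T_BR} assigns to agent 1 when agent 2 plays $\Gamma(\theta)$.

\begin{thm}\label{T_two}{\bf[Two unequal agents]}
With steady clocks, at every NE both agents use full rate on $[0,\theta]$, and $J_2=\int_0^\theta\beta_2e^{-\beta_2t}G_2\,dt$. If moreover $G_2<0$ on $(\theta,T]$, then at every NE
\[
J_1=\int_0^\theta\beta_1e^{-\beta_1t}G_1\,dt+e^{-\beta_1\theta}\min\{G_1(\theta),W\}.
\]
\end{thm}
{\bf Proof:} See Appendix A. \eop

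For example, let $\beta_1>\beta_2$ and $\ln(1/\nu)/\beta_1<T$, and let both agents have delays that a.s.\ exceed $\ln(1/\nu)/\beta_1$. Then $\theta=\ln(1/\nu)/\beta_1$ and $G_2<0$ after $\theta$, and both integrals above are the same as without news. By (F1), $W\ge G_1(\theta)(1-e^{-\beta_1(T-\theta)})$, with equality when there is no news. So the slower agent gains nothing from the news, and the faster agent gains between $0$ and $e^{-\beta_1T}$.

\section{Two Lock Problem}\label{S_locks}
In the two lock game of \cite{KMA}, only the winner of the first lock can collect the reward. If it wins at time $t$ it continues alone, and its optimal continuation utility is
\[
c(t)=(1-\nu)\big(1-e^{-\beta(T-t)}\big)
\]
by \cite[Theorem 1]{KMA}. With any number of locks and a reward for each, the worth $c(t)$ of winning the first lock at time $t$ is again continuous and nonincreasing \cite[Theorem 6]{SK}.

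Let the news concern the first lock. The winner's continuation affects nobody else. So the first-lock policies and the utilities at the NE of these games are those at the NE of the one lock game with prize $c(t)$. The gain in that game is $g_i=ch_i-\nu Kh_i$, and \eqref{E_G} becomes
\[
G_c(t)=e^{-bt}\Big(c(t)-\nu E\big[e^{b(t-S(t))}\big]\Big).
\]

\begin{thm}\label{T_locks}{\bf[Several locks]}
Let the agents be identical, with a steady news clock and a common continuous nonincreasing prize $c\ge0$. Put $\theta=\sup\{t\le T:G_c(t)>0\}$, with $\sup\emptyset=0$. An NE exists. At every NE, each agent uses full rate on $[0,\theta]$ and has utility $\int_0^T\beta e^{-\beta t}G_c^+(t)\,dt$.
\end{thm}
{\bf Proof:} See Appendix B. \eop

In particular, a delay that is a.s.\ at least the no-news value of $\theta$ does not change $G_c^+$. Such a delay is worthless for any number of locks.

\section{Extensions and Future work}
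One might expect long delays to be nearly worthless for all bounds $\beta_i$. This is false.

\begin{thm}\label{T_three}{\bf[Three unequal agents]}
Consider one lock with $(\beta_1,\beta_2,\beta_3)=(1,1,1/2)$ and $\nu=1/16$, and put $L=\ln16$. Without news, $(\Gamma(3L/4),\Gamma(3L/4),\Gamma(L/2))$ is an NE. There is $\varepsilon>0$ such that, for every common constant delay $D\ge L$ and every $T\ge D+L$, some NE gives each of agents 1 and 2 at least $\varepsilon$ more than this no-news NE.
\end{thm}
{\bf Proof:} See Appendix B. \eop

In this example the slow agent never resumes its search. The fast agents later learn that its early effort failed, and they have no spare capacity with which to compete this benefit away.

We leave two questions open. The first is to determine the equilibrium utilities of three or more unequal agents. The second is whether the equilibrium utility of identical agents is unique when the clock is not steady and \eqref{E_C} fails.

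\section*{Conclusions}
We added announcements to the acquisition game. With identical agents and one lock, condition \eqref{E_C} decides whether they have any value, and under random delays all equilibria can be listed. A constant delay beyond the no-news threshold turns that threshold into periodic bursts and leaves the utilities unchanged, while batching the same news raises them if an informative batch precedes the deadline. Long delays are also worthless to identical agents with several locks, and worth at most $e^{-\beta_1T}$ to two unequal agents with one lock. They can retain value for three unequal agents.

\section*{Appendix A: Proofs for one lock}
In Lemmas~\ref{L_lag}--\ref{L_exit} we fix an NE of identical agents with an arbitrary news clock. Put
\[
u_i=q_ig_i,\qquad U_i=q_iV_i,\qquad Q=\prod_kq_k,\qquad y_i(t)=x_i(t)-x_i(S(t))\ge0,
\]
where one copy of $S$ is used for all $i$. By \eqref{E_split} and \eqref{E_switch}, $U_i(0)=J_i$, $U_i(T)=0$ and $U_i'=-a_iu_i\le0$ a.e. Further, $u_i=Q-\nu E[Q(S)e^{-y_i}]$, and so
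\begin{equation}\label{E_diff}
u_j(t)-u_i(t)=\nu E\Big[Q(S(t))\big(e^{-y_i(t)}-e^{-y_j(t)}\big)\Big].
\end{equation}
For a pair $i,j$ we write $\delta=x_j-x_i$, so that $y_j(t)-y_i(t)=\delta(t)-\delta(S(t))$.

\begin{lem}\label{L_lag}
If $\delta(t_1)=\max_{s\le t_1}\delta(s)$, then $U_i(t_1)\le U_j(t_1)$. In particular, all agents have the same utility.
\end{lem}
{\bf Proof:} Let $\Delta=U_i-U_j$ and $\rho(t)=\max_{s\le t}\delta(s)-\delta(t)$. Both are continuous, $\rho(t_1)=0$, and \eqref{E_diff} gives $u_i-u_j\le\nu\rho$.

Suppose $\Delta(t_1)>0$. Since $\Delta(T)=0$, there is a first $t_2>t_1$ with $\Delta(t_2)\le\nu\rho(t_2)$. On $[t_1,t_2)$ we have
\[
q_iw_i=u_i-U_i<u_j-U_j=q_jw_j .
\]
So at each such time $w_i<0$ or $w_j>0$, and \eqref{E_switch} gives $a_i\le a_j$ a.e. Hence $\delta$ is nondecreasing on $[t_1,t_2]$, so that $\rho=0$ and $u_i\le u_j$ there.

It follows that $\Delta'=a_ju_j-a_iu_i\ge0$ a.e.\ on $[t_1,t_2]$. Indeed, this is clear where $a_i=0$, and where $a_i>0$ we have $0\le u_i\le u_j$. Thus $\Delta(t_2)\ge\Delta(t_1)>0=\nu\rho(t_2)$, a contradiction. For the last claim take $t_1=0$, with both orders of $i$ and $j$. \eop

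\begin{lem}\label{L_twin}
Let $z$ be the first zero of $V_1$. On $[0,z]$, the functions $x_i$, $g_i$ and $V_i$ do not depend on $i$.
\end{lem}
{\bf Proof:} Fix $i,j$, and let $t_*$ be the largest time such that $\delta=0$ on $[0,t_*]$. On this interval $g_i=g_j$. Also $V_i(0)=V_j(0)$ by Lemma~\ref{L_lag}, so the differential equation in \eqref{E_V} gives $V_i=V_j$ on $[0,t_*]$. It suffices to show that $V_i(t_*)=0$.

Suppose $V_i(t_*)>0$, so that $t_*<T$. For small $\eta>0$, let $t_1$ maximize $|\delta|$ on $[t_*,t_*+\eta]$, and let $\epsilon=|\delta(t_1)|>0$. After exchanging $i$ and $j$ if needed, $\delta(t_1)=\epsilon$. On $[0,t_1]$ we have $|h_i-h_j|\le\epsilon$, hence $|g_i-g_j|\le2\epsilon$. Gronwall's inequality applied to \eqref{E_V} gives $|V_i(t_1)-V_j(t_1)|\le2\epsilon(e^{\beta\eta}-1)$. Therefore, at time $t_1$,
\[
U_i-U_j=q_j\big(e^\epsilon V_i-V_j\big)\ge q_j\,\epsilon\,\big(V_i(t_1)-2(e^{\beta\eta}-1)\big).
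\]
This is positive for small $\eta$, which contradicts Lemma~\ref{L_lag}. \eop

\begin{lem}\label{L_exit}
Suppose that all agents use full rate on $[0,\theta]$ and that $V_i(\theta)=0$ for all $i$. Then the NE is an exit profile, and an agent $\ell$ with $\psi_\ell=T$ has $g_\ell=0$ on $[\theta,T)$.
\end{lem}
{\bf Proof:} By assumption $u_k\le0$ on $[\theta,T)$ for all $k$. We first show that
\begin{equation}\label{E_behind}
x_j(t)>x_i(t)\quad\Longrightarrow\quad x_i(t)=x_i(T).
\end{equation}
Let $t<T$ and $\delta(t)>0$, and let $t_1\in(\theta,t]$ be the first time at which $\delta$ reaches the value $\delta(t)$. It suffices to show that $u_i<0$ on $[t_1,T)$, since agent $i$ is then silent there.

If this fails, right-continuity gives a first $t_2\in[t_1,T)$ with $u_i(t_2)=0$. Agent $i$ is silent on $[t_1,t_2]$. Hence $\delta(t_2)\ge\delta(s)$ for all $s\le t_2$, strictly for $s<t_1$. As $u_j(t_2)\le0=u_i(t_2)$, identity \eqref{E_diff} forces $S(t_2)\ge t_1$ a.s., and so $y_i(t_2)=0$ a.s. For every $k$ we have $u_k(t_2)\le u_i(t_2)$, so \eqref{E_diff} now forces $y_k(t_2)=0$ a.s. But then $u_i(t_2)=(1-\nu)Q(t_2)>0$, a contradiction. This proves \eqref{E_behind}.

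Let $\ell$ maximize $x_i(T)$. By \eqref{E_behind}, $x_\ell\ge x_i$ everywhere and $x_i(t)=\min\{x_\ell(t),x_i(T)\}$. This is the exit profile with $a=a_\ell$ and $\psi_i=\max\{t:x_\ell(t)\le x_i(T)\}$. In an exit profile $y_k\le y_\ell$, and so $u_k\le u_\ell$ for all $k$.

Finally, suppose $g_\ell(t)<0$ for some $t$, and let $s=\sup\{r\le t:g_\ell(r)\ge0\}$. By (F1), $s$ is well defined and $g_\ell(s)\ge0$. On $(s,t]$ all gains are negative, so all agents are silent. Then (F1) gives $g_\ell(t)\ge g_\ell(s)\ge0$, a contradiction. \eop

A \emph{symmetric trajectory} on $[0,z]$ is a policy $a$ together with a Lipschitz function $V$, with the following property. If $h(t)=\exp(-(N-1)\int_0^ta)$ and $w=h-\nu Kh-V$, then $V'=-\beta w^+$ and the rule \eqref{E_switch} hold a.e.\ on $[0,z]$. No terminal condition is imposed.

\begin{lem}\label{L_forward}
A symmetric trajectory is determined by $V(0)$.
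\end{lem}
{\bf Proof:} Take two trajectories with the same initial value, and mark the second by a tilde. Let $m_h(t)$ and $m_V(t)$ be the maxima of $|h-\tilde h|$ and $|V-\tilde V|$ on $[0,t]$.

Fix $t$. At any $s\le t$ with $h(s)-\tilde h(s)>\nu m_h(t)+m_V(t)$ we have $w(s)>\tilde w(s)$. For a.e.\ such $s$, \eqref{E_switch} gives $a\ge\tilde a$, and so $(h-\tilde h)'=-(N-1)(ah-\tilde a\tilde h)\le0$. As $h-\tilde h$ starts at $0$, it cannot exceed this level on $[0,t]$. The same holds for $\tilde h-h$, so $(1-\nu)m_h(t)\le m_V(t)$. Hence
\[
m_V(t)\le\beta\int_0^t(2m_h+m_V)\,ds\le\beta\Big(\frac2{1-\nu}+1\Big)\int_0^tm_V\,ds .
\]
Gronwall's inequality gives $m_V=0$, and then $m_h=0$. \eop

{\bf Proof of Theorem~\ref{T_NE}:} Call a function $h$ on $[0,T)$ \emph{feasible} if $h(0)=1$, $h$ is nonincreasing and $e^{bt}h(t)$ is nondecreasing. Equivalently, $h(t)=\exp(-\int_0^t\lambda)$ with $0\le\lambda\le b$. In both cases of the theorem, $g^*$ is continuous, nonnegative and nonincreasing. Put $h^*=Rg^*$ and $\theta=\sup\{t\le T:g^*(t)>0\}$.

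{\bf Step 1: $h^*$ is feasible and equals $e^{-bt}$ on $[0,\theta)$.} Suppose that \eqref{E_C} holds. The function $h^*$ is nonincreasing with $h^*(0)=1$, so it is feasible, and $h^*\ge e^{-bt}$. On $[0,\theta)$ we also have $h^*=g^\circ+\nu Kh^*\le g^\circ+\nu=e^{-bt}$.

Suppose instead that the clock is steady. Then $h^*=RG^+\ge RG=e^{-bt}$, with equality on $[0,\theta)$ because $G^+=G$ there. Also $h^*\ge\nu Kh^*$, with equality on $[\theta,T)$. So $h^*$ is the fixed point of the map $h\mapsto\max\{e^{-bt},\nu Kh\}$, which is a contraction in the supremum norm. By the identity in (F3), this map preserves the nonempty closed set of feasible functions. Hence $h^*$ is feasible.

In both cases it follows that $g^*=G$ on $[0,\theta)$.

{\bf Step 2: exit profiles satisfying \eqref{E_exit} are NE.} Let $\psi_\ell=T$. Condition \eqref{E_exit} says that $h_\ell=h^*$, so $g_\ell=g^*$. Since $\lambda=b$ on $[0,\theta)$, all agents use full rate there, and $\psi_i\ge\theta$ for all $i$.

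Before $\psi_i$ we have $x_i=x_\ell$, so $g_i=g^*$. On $[\theta,T)$, \eqref{E_diff} gives $u_i\le u_\ell=0$, so $V_i=0$. Thus $w_i=0$ on $[\theta,\psi_i)$, and $w_i\le0$ on $[\psi_i,T)$, where agent $i$ is silent. For $t<\theta$ we have $g_i\le g_i(t)$ on $[t,T)$, so $w_i(t)\ge0$. Hence \eqref{E_switch} holds.

{\bf Step 3: at any NE, all agents use full rate on $[0,\theta]$ and $V_i(\theta)=0$.} By Lemma~\ref{L_twin}, the NE is a symmetric trajectory $(a,V)$ on $[0,z]$, and $V(z)=0$. By (F2) the gains are positive on $[0,\theta)$, so $z\ge\theta$.

Suppose that $w\le0$ somewhere in $[0,\theta)$. Since $w$ is right-continuous and $w(0)>0$, there is a first such time $t_0>0$. All agents use full rate before $t_0$, so their gain is $g^*$ on $[0,t_0]$. By continuity, $V(t_0)=g^*(t_0)=:\kappa>0$. Put
\[
\hat h=R\big(\max\{g^*,\kappa\}\big)=h^*+R\big((\kappa-g^*)^+\big),\qquad\hat V(t)=V(\min\{t,t_0\}).
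\]
The first expression shows that $\hat h$ is nonincreasing. The second shows that $\hat h-h^*$ is nonnegative, nondecreasing, and zero on $[0,t_0]$. Hence $\hat h$ is feasible, and it comes from the policy $\hat a=-(\ln\hat h)'/(N-1)$, which equals $\beta$ before $t_0$.

The function $\hat h-\nu K\hat h-\hat V$ equals $w$ on $[0,t_0]$ and zero afterwards. So $(\hat a,\hat V)$ is a symmetric trajectory with $\hat V(0)=V(0)$. Lemma~\ref{L_forward} gives $V(z)=\kappa>0$, a contradiction.

Therefore $w>0$ on $[0,\theta)$. All agents use full rate there, and $V<g^*$. If $\theta<T$, this gives $V(\theta)\le g^*(\theta)=0$. If $\theta=T$, then $V(\theta)=0$ by definition.

{\bf Step 4: conclusion.} By Step 3 and Lemma~\ref{L_exit}, every NE is an exit profile with $g_\ell=g^*$ on $[0,T)$. Thus $h_\ell=Rg^*$, which is \eqref{E_exit}. The utilities follow from \eqref{E_split} at $t=\theta$. \eop

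{\bf Proof of Theorem~\ref{T_value}:} If \eqref{E_C} holds, apply Theorem~\ref{T_NE}. Now take any clock and any NE. We always have $g_i\ge h_i-\nu\ge e^{-bt}-\nu$. Agent $i$ could use full rate until $\theta_0$ and continue optimally, so
\[
J_i\ge\int_0^{\theta_0}\beta e^{-\beta t}g_i\,dt+e^{-\beta\theta_0}V_i(\theta_0)\ge v_0 .
\]
Suppose that one agent gets $v_0$. By Lemma~\ref{L_lag} all do. Then $V_i(\theta_0)=0$ for every $i$, and by right-continuity $g_i=g^\circ$ and $h_i=e^{-bt}$ on $[0,\theta_0)$. So all agents use full rate on $[0,\theta_0]$. Lemma~\ref{L_exit} gives an agent $\ell$ with $g_\ell=g^\circ$ on $[0,T)$. Hence $Rg^\circ=h_\ell$, and \eqref{E_C} holds.

For a steady clock, $G^+$ is continuous and $G^+\ge g^\circ$. By Theorem~\ref{T_NE} and what was just proved, \eqref{E_C} is equivalent to $G^+=g^\circ$. Since $G^+$ is nonincreasing, this is equivalent to $G(t)=e^{-bt}-\nu$ for all $t<\theta_0$. That in turn means $S(t)=0$ a.s.\ for these $t$. \eop

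The next lemma does not require identical agents.

\begin{lem}\label{L_restart}
Let $S_i$ be steady. If $w_i>0$ on an interval $(s,s')$ and all rivals of $i$ use full rate there, then $w_i(s)>0$.
\end{lem}
{\bf Proof:} On $(s,s')$ the gain $g_i$ is positive, so it is nonincreasing by (F3). By \eqref{E_V}, $w_i(t)\le w_i(s)+\beta_i\int_s^tw_i$. Gronwall's inequality gives $0<w_i(t)\le w_i(s)e^{\beta_i(t-s)}$. \eop

{\bf Proof of Theorem~\ref{T_two}:} Fix an NE. The functions $w_1,w_2$ are continuous and positive at $0$. Let $t_0$ be the first zero of $\min\{w_1,w_2\}$, or $T$ if there is none. Before $t_0$ both agents use full rate and $G_i=g_i>0$, so $t_0\le\theta$.

Suppose $t_0<\theta$. Both gains are then positive near $t_0$, so $V_1(t_0)>0$ and $V_2(t_0)>0$. We make two observations.

First, $w_1$ and $w_2$ are never both positive in $(t_0,T)$. Otherwise, take a maximal open subinterval on which they are. At its left end one of them vanishes, contrary to Lemma~\ref{L_restart}.

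Second, let $(s,s')$ be a maximal subinterval of $(t_0,T)$ on which $w_j>0$, and let $i$ be the other agent. We claim that $V_i(s)=0$. Suppose $V_i(s)=\kappa>0$. By the first observation $w_i\le0$ on $[s,s']$, so $V_i=\kappa$ there. By (F3), $g_i(t)\le\kappa e^{-\beta_j(t-s)}<\kappa$ on $(s,s')$, so agent $i$ is silent there. By (F1), $w_j$ is nondecreasing on this interval, so $s'=T$. Then $V_i(T)=\kappa$, which is false.

Let $z>t_0$ be the first time at which $V_1$ or $V_2$ vanishes. By the second observation, $w_1\le0$ and $w_2\le0$ on $(t_0,z)$. So both values are constant on $[t_0,z]$, a contradiction.

Hence $t_0=\theta$, and $V_i(\theta)\le G_i(\theta)$ for both agents. Either $\theta=T$ or $G_2(\theta)=0$, so $V_2(\theta)=0$, and \eqref{E_split} gives $J_2$.

It remains to show that $V_1(\theta)=\min\{G_1(\theta),W\}$. This is clear if $\theta=T$, so let $\theta<T$. The function $d(t)=e^{-\beta_2\min\{t,\theta\}}-q_2(t)$ is nonnegative and nondecreasing. The gain of agent 1 against $\Gamma(\theta)$ exceeds $g_1$ by $d-\nu K_1d\ge0$, so $V_1(\theta)\le W$.

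Suppose that $V_1(\theta)<G_1(\theta)$, and let $[\theta,s)$ be the maximal subinterval of $[\theta,T)$ starting at $\theta$ on which $w_1>0$. On $(\theta,s)$ we have $g_2=G_2<0$, so agent 2 is silent and $w_1$ is nondecreasing. Hence $s=T$, agent 2 plays $\Gamma(\theta)$, and $V_1(\theta)=W$. \eop

\section*{Appendix B: Proofs for several locks and for three agents}
{\bf Proof of Theorem~\ref{T_locks}:} The existence argument and Theorem~\ref{T_BR} apply without change. If $c(0)\le\nu$, all gains are nonpositive, $\theta=0$, and all utilities are zero.

Let $c(0)>\nu$. Then $g_i\le c(0)-\nu=g_i(0)$, so $w_i(0)>0$. Fact (F2) holds with $G_c$. Fact (F3), and with it Lemma~\ref{L_restart}, holds because $c$ is continuous and nonincreasing. Now $u_i=cQ-\nu E[Q(S)e^{-y_i}]$, so \eqref{E_diff} is unchanged. Hence Lemmas~\ref{L_lag} and \ref{L_twin} hold, with the constant $2$ in the proof of the latter replaced by $c(0)+\nu$.

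At an NE the agents therefore share $a$, $g$, $V$ and $w$ on $[0,z]$, where $z$ is the first zero of $V$. By (F2), $z\ge\theta$. Let $t_0$ be the first zero of $w$ in $[0,z]$, or $z$ if there is none. All agents use full rate wherever $w>0$, so Lemma~\ref{L_restart} shows that $w\le0$ on $(t_0,z)$. Thus $V(t_0)=V(z)=0$, and so $t_0=z$.

Consequently all agents use full rate on $[0,z)$, and $G_c=g>0$ there. Hence $z=\theta$, and \eqref{E_split} gives the utilities. \eop

{\bf Proof of Theorem~\ref{T_three}:} Throughout, agent 3 plays $\Gamma(L/2)$, so $q_3=1/2$ from time $L/2$ on. In the stated profile without news, each agent's gain is nonincreasing and first reaches zero at its own threshold. So that profile is an NE by Theorem~\ref{T_BR}.

Now introduce the delay $D$. For $\tau\in[L/2,3L/4]$, let agents 1 and 2 use full rate on $[0,\tau]$ and on $[kD,kD+L]$ for $k\ge1$, and be silent otherwise. Let $y(t)=x_1(t)-x_1((t-D)^+)$. Then $y\ge L/2$ from time $L/2$ on, and $y=L$ from time $D+L$ on. The gain $g_3=h_3(1-\nu e^{2y})$ decreases to zero on $[0,L/2]$ and is nonpositive afterwards. So $\Gamma(L/2)$ is a best response of agent 3.

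The common gain $g$ of agents 1 and 2 decreases on $[0,\tau]$ to $\kappa=e^{-\tau}/2-\nu$. It equals $\kappa$ on $[\tau,D]$, and it vanishes from $D+L$ on. For $0\le s\le L$,
\[
g(D+s)=\phi(s):=\tfrac12e^{-\tau-s}-\nu\,q_3(s)\,e^{-\min\{s,\tau\}} .
\]
Put $I=\int_0^Le^{-s}\phi(s)\,ds$. At $\tau=L/2$ we have $\kappa=1/16$ and $\phi(s)<e^{-s}/8$, so $I<\kappa$. At $\tau=3L/4$ we have $\kappa=0$ and $\phi>0$ on $(0,L)$, so $I>\kappa$. By continuity we can fix $\tau\in(L/2,3L/4)$ with $I=\kappa>0$. Neither $\tau$ nor $\kappa$ depends on $D$ or $T$.

Define $V=0$ on $[D+L,T]$ and $V=\kappa$ on $[\tau,D]$, and put
\[
V(D+s)=\int_s^Le^{s-r}\phi(r)\,dr\quad(0\le s\le L),\qquad
V(t)=\int_t^\tau e^{t-r}g(r)\,dr+e^{t-\tau}\kappa\quad(0\le t\le\tau).
\]
This function is continuous because $I=\kappa$. Let $w=g-V$. Then $w=0$ on $[\tau,D]$ and on $[D+L,T]$, and $w\ge0$ on $[0,\tau]$ because $g$ decreases to $\kappa$ there.

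On $[0,L]$, the function $e^{-s}w(D+s)$ vanishes at both ends and has derivative $e^{-s}\phi'(s)$. The quantity $e^s\phi'(s)+\frac12e^{-\tau}$ equals $\frac32\nu e^{-s/2}$ on $(0,L/2)$, $\frac12\nu$ on $(L/2,\tau)$, and $0$ on $(\tau,L)$. It is thus nonincreasing, so $\phi'$ can change sign only from positive to negative. Hence $w\ge0$ on $[D,D+L]$ as well. It follows that $V$ solves \eqref{E_V} and that \eqref{E_switch} holds, so the profile is an NE.

Up to time $\tau$ the gains of agents 1 and 2 are the same as without news. Each of them therefore improves on its no-news utility by
\[
e^{-\tau}\kappa-\int_\tau^{3L/4}e^{-t}\big(\tfrac12e^{-t}-\nu\big)\,dt\ \ge\ \kappa\,e^{-3L/4}=\frac{\kappa}{8}.
\]
Take $\varepsilon=\kappa/8$. \eop

\end{document}
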